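\documentclass[12pt]{article}
\usepackage{amsmath,amssymb}

\newtheorem{definition}{Definition}[section]
\newtheorem{example}{Example}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{theorem}[lemma]{Theorem}
\newtheorem{corollary}[lemma]{Corollary}
\newtheorem{algorithm}{Algorithm}[section]
\newenvironment{pf}{\noindent{\bf Proof:}}{$\Box$\bigskip}

\begin{document}

\title{\Large\bf Deciding Termination of Random Two-Stack Logic Programs for All Ground Queries}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Dynamic termination analysis assumes that an infinite derivation will most likely show itself as a loop. We prove this for random two-stack programs, whose clauses are binary and rewrite the outermost unary function symbols of two arguments. For such programs, termination for all ground queries is $\Pi^0_2$-complete. Take a random program with $n$ predicate symbols in which a large ground goal matches $\lambda<1$ clauses on average, with $\lambda$ and the clause size bound fixed. With probability tending to one, every infinite derivation of every ground query ends by repeating one short cycle of clauses. We give a polynomial-time test of termination for all ground queries that is never wrong and answers with probability tending to one. For uniformly chosen clauses with at most one function symbol per atom, the test has this guarantee at every constant density. In that model the probability of termination has an explicit limit, which lies strictly between zero and one when $\lambda<1$.
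\end{abstract}

\section{Introduction}

Why should a loop check predict termination? Shen and De Schreye \cite{SD05} evaluate a moded query symbolically and watch for goals that recur without instantiating the input. According to what they see, they answer {\em most likely terminating} or {\em most likely non-terminating}. An implementation made correct predictions for all the 2007 competition benchmarks on which it did not time out \cite{SDV09}. We know of no theorem that gives the words ``most likely'' a probabilistic meaning.

The obstacle is that a derivation can be infinite without being periodic. Consider the following program:
\begin{tabbing}
$\qquad$ \= $P_0:\quad$ \= $p(f(X),Y)\leftarrow p(X,f(Y)).$\\
\>\> $p(g(X),Y)\leftarrow q(g(X),f(Y)).$\\
\>\> $q(X,f(Y))\leftarrow q(f(X),Y).$\\
\>\> $q(X,g(Y))\leftarrow p(X,g(Y)).$
\end{tabbing}
From $p(g(0),g(0))$ it moves an ever longer string of $f$'s back and forth. We call programs of this form {\em two-stack programs}. They can simulate every Turing machine.

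We show that the behaviour of $P_0$ is exceptional. Choose a two-stack program with $n$ predicate symbols at random, so that a large ground goal matches $\lambda$ clauses on average (Definition~\ref{random}). We prove the following as $n\to\infty$.
\begin{enumerate}
\item For fixed $\lambda<1$, with probability tending to one, every infinite derivation of a ground query ends by repeating one short cycle. A sound form of the check of \cite{SD05}, with repetition number three, then detects every non-terminating moded query $p({\cal I}_1,{\cal I}_2)$.
\item For fixed $\lambda<1$, a polynomial-time algorithm decides, with probability tending to one, whether the program terminates for all ground queries. It never gives a wrong answer. The same holds for $\lambda\geq1$ if clauses lengthen both arguments on average, as they do in the two concrete models we define.
\item Under the assumptions of item 2, the probability of termination tends to $\exp(-\Lambda)$ for an explicit series $\Lambda$.
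\end{enumerate}

When $\lambda<1$, a query chosen independently of the program usually fails at once. But termination concerns all queries, including arbitrarily long ones tailored to the program. For suitable $\lambda<1$, such queries can steer a derivation through a constant fraction of all predicates, any number of times (Example~\ref{giant}). We must rule out that the program, like $P_0$, regenerates the data that steers it. We do so by cutting a long derivation into small, nearly self-contained parts. One of these parts would force more coincidences between clause heads and clause bodies than a random program contains.

Section~\ref{pre} defines the programs and their distributions. Section~\ref{char} characterizes termination for programs that meet two finite conditions. Section~\ref{test} shows that random programs meet them and presents the algorithm. Sections~\ref{rel} and~\ref{con} discuss related work and open questions.

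\section{Preliminaries}\label{pre}

\subsection{Two-Stack Programs}

Fix $\sigma\geq2$ unary function symbols and a constant $0$. For a word $u=f_1\cdots f_j$ we write $uT$ for $f_1(\cdots f_j(T)\cdots)$. A ground term is thus a stack with its top on the left. The size of a query $Q$ is denoted by $|Q|$. Logarithms have base two.

\begin{definition}
{\em A {\em two-stack program} is a finite set of clauses
\[p(u_1X,u_2Y)\leftarrow q(v_1X,v_2Y),\]
where $X,Y$ are distinct variables and $u_i,v_i$ are words. The {\em shape} of this clause is $(|u_1|,|u_2|;|v_1|,|v_2|)$. The program {\em terminates} if no ground query has an infinite derivation.}
\end{definition}

The clause pops $u_i$ from stack $i$ and then pushes $v_i$. We omit facts, since they do not affect termination. The moded query $p({\cal I}_1,{\cal I}_2)$ stands for all ground queries with predicate $p$. So a program terminates exactly when it terminates for each of these moded queries.

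\begin{lemma}\label{hard}
Termination of two-stack programs is $\Pi^0_2$-complete, even if each atom contains at most one function symbol.
\end{lemma}

\begin{pf}
Membership follows from K\"onig's lemma. It is $\Pi^0_2$-complete whether a Turing machine halts from all finite configurations \cite{Her71}. Given a machine, keep its state and scanned symbol in the predicate, and the two halves of its tape in the arguments. Encode the tape symbols and an end marker by words of equal length. A move pushes a code on one stack and pops a code from the other, one symbol at a time, using auxiliary predicates with no cycle among them. A popped end marker is pushed back and read as a blank. A missing or invalid code causes failure.

Every finite configuration is represented by a ground query. Conversely, an infinite ground derivation reaches a main predicate. From there it simulates the machine on the configuration obtained by decoding each stack up to its first end marker or undecodable part.
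\end{pf}

We view a program as a directed multigraph whose vertices are predicates and whose edges are clauses. Let $W$ be a walk in this graph. The occurrences of function symbols in its heads are its {\em read slots}, and those in its bodies are its {\em write slots}. The shapes alone determine which read slots pop which write slots. We call $W$ {\em consistent} if every such pair carries the same symbol.

The remaining read slots on stack $i$, in the order in which they pop, form the {\em input list} $U_i(W)$. The remaining write slots, from top to bottom, form the {\em output list} $V_i(W)$. We use the same names for the words that these lists spell. A consistent walk from $p$ to $q$ acts as the single clause $p(U_1X,U_2Y)\leftarrow q(V_1X,V_2Y)$.

\begin{lemma}\label{planar}
Divide a finite ground derivation into parts, each consisting of consecutive steps.
\begin{enumerate}
\item[(a)] The symbols pushed on stack $i$ by a part $W$ and popped by a later part $W'$ occupy an interval of $V_i(W)$ and an interval of $U_i(W')$, in the same order.
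\item[(b)] Join two parts whenever one pops a symbol pushed by the other. The resulting graph is planar.
\end{enumerate}
\end{lemma}

\begin{pf}
The symbols of $V_i(W)$ lie at consecutive heights and are popped from the top down. Also, $U_i(W')$ is the top portion of the stack when $W'$ begins. This gives (a). For (b), put the parts on a line. Draw the edges due to the first stack above it and the other edges below it. No two edges cross, since each stack is last-in first-out.
\end{pf}

A {\em cycle} is a closed walk that repeats no predicate except at its end, taken up to rotation. We fix a base predicate on each cycle, and call one traversal from the base a {\em round}. The cycle is {\em repeatable} if two consecutive rounds are consistent. Let $U_i,V_i$ be the lists of one round of a repeatable cycle. One of the two words is a prefix of the other, so there are two cases for each stack.
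\begin{itemize}
\item $U_i=V_iw$ with $w$ nonempty. The cycle {\em consumes} $w$. Then $t$ rounds have input $V_iw^t$ and output $V_i$.
\item $V_i=U_iw$. The cycle {\em produces} $w$. Then $t$ rounds have input $U_i$ and output $U_iw^t$.
\end{itemize}
A {\em loop} is a repeatable cycle that consumes nothing on either stack. By these formulas, a cycle can be repeated forever from some ground query if and only if it is a loop. In particular, being a loop does not depend on the base.

\subsection{Random Programs}

Fix a finite nonempty set $S$ of shapes, a bound $d\geq1$ on their entries, and a weight $\lambda_s>0$ for each $s\in S$. For $s=(a_1,a_2;b_1,b_2)$ put $\Delta(s)=(b_1-a_1,b_2-a_2)$. For a clause $C$ of this shape put
\[\pi(C)=\lambda_s\,\sigma^{-b_1-b_2}/n .\]

\begin{definition}\label{random}
{\em A {\em random program} $P_n$ has $n$ predicate symbols and clauses with shapes in $S$. For every set $F$ of such clauses it satisfies
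\begin{equation}\label{prod}
\Pr[F\subseteq P_n]\leq\prod_{C\in F}\pi(C),
\end{equation}
with equality if the clauses of $F$ have distinct head predicates. We put
\[\lambda=\sum_{s\in S}\lambda_s,\qquad
\Lambda=\sum_{\ell\geq1}\frac1\ell
\sum_{\Delta(s_1)+\cdots+\Delta(s_\ell)\geq(0,0)}\lambda_{s_1}\cdots\lambda_{s_\ell},\]
where the inner sum is over sequences in $S^\ell$ and vectors are compared componentwise.}
\end{definition}

A fixed ground goal whose stacks have height at least $d$ matches $\lambda$ clauses on average. If $\lambda<1$, then $\Lambda$ is finite. All parameters other than $n$ stay fixed as $n\to\infty$.

\begin{example}\label{models}
{\em In the {\em uniform model}, every two-stack clause with at most one function symbol in each atom is included independently with probability $c/n$. Here $\lambda_s=c\sigma^{b_1+b_2}$ and $\lambda=3c(2\sigma+1)$.

In the {\em deterministic model}, fix $0<\lambda\leq1$. Each head $p(f(X),g(Y))$, where $f,g$ are any function symbols, independently receives one clause with probability $\lambda$ and none otherwise. The body is uniform among the atoms $q(v_1X,v_2Y)$ with $|v_1|,|v_2|\leq2$. This is a random deterministic two-stack machine in which each table entry halts with probability $1-\lambda$.}
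\end{example}

\section{Characterizing Termination of Typical Programs}\label{char}

This section uses no probability. We consider programs with $n$ predicates whose shapes have entries at most $d$. Fix rationals $h>0$ and $0<\gamma\leq1$, to be chosen in Section~\ref{test}, and put
\[\delta=\frac{h}{4\log\sigma},\qquad
\varepsilon=\min\Bigl(\frac12,\frac{\delta}{16d}\Bigr),\qquad
c_0=\Bigl\lceil\frac{2d\log\sigma+1}{h}\Bigr\rceil .\]
We use the following result of Lipton and Tarjan \cite{LT80}. For each $\varepsilon>0$ there is an integer $B$ such that, from every planar graph with $m$ vertices, one can remove at most $\varepsilon m$ vertices and leave only components with at most $B$ vertices. Fix such a $B$ with $B\geq\max(3,c_0+1)$. Finally put $\nu=\lceil\log n\rceil$ and
\[L=\lceil4/h\rceil\nu,\qquad M=\lceil\nu^{5/6}\rceil,\qquad
K=\lceil\nu^{2/3}\rceil,\qquad R=\lceil\nu^{2/5}\rceil .\]
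Throughout the section we assume $n\geq n_0$. The number $n_0$ and all constants implied by $O(\cdot)$ depend only on $\sigma,d,h,\gamma$.

We first define a way to count coincidences among the symbols of a program.

\begin{definition}\label{sample}
{\em A {\em window} is a family of at most $B$ walks, each of length at most $L$ and not necessarily consistent. A {\em sample} consists of
\begin{enumerate}
\item[(a)] at most $R$ nonempty consistent subwalks of the walks in one window, in which altogether no clause occurs twice, and
\item[(b)] at most $R$ {\em matches}. A match is a pair of intervals, each in an input or output list of one of these subwalks, that spell the same word. The intervals may overlap.
\end{enumerate}
A match {\em ties} corresponding slots of its two intervals. The ties generate an equivalence relation on the slots of all the input and output lists. We write
\begin{align*}
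E&=\text{the total length of the subwalks},\\
\phi&=\text{the number of classes minus the number of output slots},\\
\chi&=\text{the number of distinct end predicates minus the number of subwalks}.
\end{align*}
Here the end predicates of a walk are its first and last predicates.}
\end{definition}

Without matches, $\phi$ is the number of input slots. Each independent tie lowers it by one.

\begin{definition}\label{typical}
{\em A program is {\em typical} if it satisfies the following two conditions.
\begin{enumerate}
\item[(T1)] If a window contains $x$ distinct clauses and $y$ distinct predicates, then $(x-y)\gamma\nu\leq x$.
\item[(T2)] Every sample satisfies $hE\leq\phi\log\sigma+\chi\log n+\lceil\sqrt\nu\,\rceil$.
\end{enumerate}}
\end{definition}

Condition (T1) says that the program is locally sparse. Condition (T2) says that a long consistent walk needs either many freely chosen input symbols or a freely chosen starting predicate to account for its length.

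For the rest of the section let $P$ be typical. A cycle is {\em short} if its length is at most $M$. A {\em spin} of a derivation is a maximal sequence of two or more consecutive rounds of one short cycle.

\begin{lemma}\label{spins}
\begin{enumerate}
\item[(a)] Distinct short cycles have no predicate in common.
\item[(b)] Consecutive spins are separated by at least $\gamma\nu/2$ steps.
\item[(c)] A sequence of at most $M$ consecutive steps outside spins visits each predicate at most three times.
\end{enumerate}
\end{lemma}

\begin{pf}
By (T1), a window with fewer than $\gamma\nu$ clauses has no more clauses than predicates. We may assume $4M<\gamma\nu$. Two distinct cycles that meet have more clauses than predicates, which proves (a). Hence spins do not overlap.

For (b), consider the cycles of two consecutive spins together with the walk between them. If the cycles are equal, this walk leaves the cycle, since spins are maximal. In either case the union is connected and has more clauses than predicates. So the walk has at least $\gamma\nu/2$ steps.

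For (c), suppose a predicate is visited four times. The walk from its first to its fourth visit forms a strongly connected graph with no more clauses than predicates. This graph is a single short cycle, traversed at least three times. The walk therefore contains two consecutive rounds, which belong to a spin.
\end{pf}

Spins need separate treatment because they can be arbitrarily long. What they write is periodic, but it may drive further spins. The next lemma bounds the periods that arise in this way.

Say that a short repeatable cycle $Z$ {\em feeds} a short repeatable cycle $Z'$ if $Z$ produces a nonempty word $w$ and $Z'$ consumes a factor of some power of $w$. Let $\mathcal C$ be the smallest set that contains all repeatable cycles of length at most $K$ and contains every cycle fed by one of its members.

\begin{lemma}\label{feed}
A cycle in $\mathcal C$ that produces a nonempty word has length at most $c_0K$.
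\end{lemma}

\begin{pf}
Let $Z$ be a counterexample. Take a shortest chain $Z_0,Z_1,\ldots,Z$ in which $Z_0$ has length at most $K$ and each cycle feeds the next. The cycles are distinct, and all but $Z_0$ are longer than $K$. Let $Z_0,\ldots,Z_j$ be the shortest initial part with total length $E>c_0K$. Then $j\leq c_0$.

We form a sample from one round of each of these cycles. By Lemma~\ref{spins}(a) it has $\chi=0$. For $1\leq k\leq j$, the cycle $Z_k$ produces on one stack and consumes on the other. On the producing stack, match its input list with the equal prefix of its output list.

On the consuming stack its input list is $Vw'$. Here $V$ is its output word, and $w'$ is a factor of a power of a word $w$ produced by $Z_{k-1}$. Match $V$ with the output list. At most two further matches tie the first $\min(|w|,|w'|)$ slots of $w'$ to the copy of $w$ in the output of $Z_{k-1}$. One more ties each remaining slot of $w'$ to the slot $|w|$ places before it.

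We have used at most $5c_0\leq R$ matches. Every class now contains an output slot or an input slot of $Z_0$, so $\phi\leq2dK$. By (T2),
\[hE\leq2dK\log\sigma+\lceil\sqrt\nu\,\rceil\leq hc_0K,\]
a contradiction.
\end{pf}

We can now prove the main structural result.

\begin{theorem}\label{linear}
Let $P$ be typical and $n\geq n_0$. Every finite derivation of a ground query $Q$ has fewer than $8|Q|/\delta+L$ steps outside its spins.
\end{theorem}

\begin{pf}
Erase all spins of cycles in $\mathcal C$, and call the other spins {\em retained}. Since spins are closed walks, the remaining steps still form a walk. Divide it into $m$ {\em blocks} of length $L$ and a remainder of length less than $L$. It suffices to derive a contradiction from $mL\geq8|Q|/\delta$.

\medskip\noindent{\em Step 1: Strands.}
Cut each block wherever a spin was erased and wherever a retained spin begins or ends. Call the resulting pieces {\em strands}. A strand consists of consecutive steps of the original derivation. It either lies in a retained spin or lies outside all spins, and in the latter case we call it {\em plain}.

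By Lemma~\ref{spins}(b), each block has $O(1)$ strands, and $O(m)$ spins are erased before the last block ends. A {\em contact} is a pair consisting of an erased spin and a strand that pops a symbol pushed by it. A simple planar graph has at most three times as many edges as vertices. By Lemma~\ref{planar}(b), there are thus at most $c_1m$ contacts for a constant $c_1>0$.

\medskip\noindent{\em Step 2: A nearly self-contained set of blocks.}
Join two blocks if one pops a symbol pushed by the other. This graph is planar. Indeed, it is a subgraph of the graph of Lemma~\ref{planar}(b) obtained by adding each erased spin to the block of the next remaining step. Remove at most $\varepsilon m$ blocks so that every remaining component has at most $B$ blocks.

A symbol popped by a remaining block is {\em foreign} if it comes from $Q$ or was pushed by a removed block. The number of foreign symbols is at most
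\[|Q|+2dL\varepsilon m\leq\delta Lm/4 .\]
Give each component the score
\[\frac{\text{number of foreign symbols it pops}}{\delta L}
+\frac{\text{number of its contacts}}{4c_1}.\]
The scores sum to at most $m/2$, and at least $m/2$ blocks remain. Hence some component, with $b\leq B$ blocks, has score at most $b$. Fix this component. It pops at most $\delta bL$ foreign symbols and has $O(1)$ contacts. Every other symbol that it pops was pushed by the component itself or by an erased spin.

\medskip\noindent{\em Step 3: Segments.}
The component may use a clause many times, so it is not yet a sample. Its blocks form a window. Let $H$ be their union as a graph, with $x$ clauses and $y$ predicates. By (T1), $x-y\leq BL/(\gamma\nu)=O(1)$.

Call a predicate a {\em joint} if it is an end of one of the component's strands, or if its in-degree or out-degree in $H$ differs from one. At most $b$ predicates have out-degree zero, and the out-degrees sum to $x$. So only $O(1)$ out-degrees differ from one. The same holds for in-degrees, and there are $O(1)$ joints.

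A {\em segment} is a nonempty walk in $H$ from a joint to a joint with no joint inside. The number of segments is the number of joints plus $x-y$, so it is $O(1)$. No clause occurs twice among the segments, and each strand is a concatenation of segments. Each appearance of a segment in a strand is a {\em traversal}. Let $\mu(Z)$ be the number of traversals of the segment $Z$, and let $N=\sum_Z\mu(Z)$.

Every traversal begins with a visit to a joint. By Lemma~\ref{spins}(c), the plain strands contain $O(L/M)=O(\nu^{1/6})$ traversals. The cycle of a retained spin is longer than $K$, so the other strands contain $O(L/K)$ traversals. Hence $N=O(\nu^{1/3})$.

\medskip\noindent{\em Step 4: Ties.}
Order the segments so that $\mu$ is non-increasing. Order their input and output slots first by segment. Within a segment, put the output lists before the input lists, and keep the order of each list. We now assign to each traversal some ties, each from a slot of its segment to an earlier slot.

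Suppose a symbol is pushed by one traversal and popped by another. It ties an output slot to an input slot. Assign this tie to the traversal that uses the later of these two slots for the symbol. By Lemma~\ref{planar}(a), the ties between two given traversals on one stack form a match. All ties of this match go to the same traversal.

Next consider a contact and one of the stacks. The symbols passed from the erased spin to the strand form an interval of the spin's output list. Ignore the first $dM$ of them. By Lemma~\ref{feed}, any others spell a factor of a power of the produced word $w$, where $1\leq|w|\leq dc_0K$. There are two cases.
\begin{itemize}
\item The strand lies in a retained spin. Then the interval has at most $3dM$ symbols. Otherwise, by Lemma~\ref{planar}(a), its part after the first $dM$ symbols would also be a factor of a power of a word $w'$ consumed by the retained cycle. This part is longer than $2dM\geq2|w'|$, so it would contain $w'$. The retained cycle would then be fed by a member of $\mathcal C$, and would have been erased. In this case we make no ties.
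\item The strand is plain. In each of its traversals, the symbols not ignored occupy an interval of an input list. Tie every slot of this interval, except the first $|w|$, to the slot $|w|$ places before it. These ties form one match, which we assign to the traversal.
\end{itemize}
Over all contacts, the number of symbols that yield no tie is
\[O(M+\nu^{1/6}K)=O(\nu^{5/6}).\]

Let $r(Z)$ be the number of input slots of $Z$. Choose a traversal of $Z$ that was assigned the largest number of ties, and call this number $t(Z)$. The input slots of all traversals pop $\sum_Z\mu(Z)r(Z)$ symbols. Each of them yields one tie, apart from the foreign symbols and those just counted. Therefore
\begin{equation}\label{balance}
\sum_Z\mu(Z)\bigl(r(Z)-t(Z)\bigr)\leq\delta bL+O(\nu^{5/6}).
\end{equation}

\medskip\noindent{\em Step 5: Summing over multiplicities.}
For $1\leq j\leq\max_Z\mu(Z)$, take the segments with $\mu(Z)\geq j$, together with the matches assigned to their chosen traversals. Every tie leads to an earlier slot, so both its ends belong to segments that were taken. There are $O(1)$ segments and $O(N)$ matches. Since $N=o(R)$, this is a sample. Denote its parameters by $E_j,\phi_j,\chi_j$.

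Within one traversal, each slot handles exactly one symbol. So each slot of the sample is tied to at most one earlier slot, and the ties form a forest. It follows that
\[\phi_j=\sum_{\mu(Z)\geq j}\bigl(r(Z)-t(Z)\bigr).\]
Thus $\sum_j\phi_j$ is the left side of (\ref{balance}). Also $\sum_jE_j=bL$, and
\[\sum_j\chi_j=\sum_p\max\{\mu(Z):p\text{ is an end of }Z\}-N,\]
where $p$ ranges over the joints. The $b$ blocks are divided into $N$ traversals, so they have $N+b$ division points, counting their ends. If $p$ is an end of $Z$, at least $\mu(Z)$ of these points carry $p$. Hence $\sum_j\chi_j\leq b$.

Now add the inequalities (T2) for these samples, of which there are at most $N$:
\begin{align*}
hbL&\leq\delta bL\log\sigma+O(\nu^{5/6})+b\nu+N\lceil\sqrt\nu\,\rceil\\
&\leq hbL/2+O(\nu^{5/6}).
\end{align*}
Since $hbL/2\geq2\nu$, this is impossible for large $n$.
\end{pf}

To relate this to loop checking, recall the moded tree of \cite{SD05}. For our programs it is the SLD-tree of $p(I_1,I_2)$, with all variables in its goals regarded as input variables. Its goals have the form $q(w_1I,w_2I')$. A descendant of a goal is a {\em loop goal} of it if the predicate is the same and each $w_i$ is a subsequence of the descendant's corresponding word.

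\begin{corollary}[Characterization for typical programs]\label{cor}
Let $P$ be typical and $n\geq n_0$. Every infinite derivation of a ground query ends by repeating a short loop forever. In particular, $P$ terminates if and only if it has no short loop.

Moreover, $P$ is non-terminating for $p({\cal I}_1,{\cal I}_2)$ if and only if a branch of its moded tree contains goals $G_1,G_2,G_3$ such that
\begin{enumerate}
\item[(i)] for $j=1,2$, the goal $G_{j+1}$ is a loop goal of $G_j$ and is reached from it by one round of the same cycle, and
\item[(ii)] no input variable is bound to a non-variable term between $G_1$ and $G_3$.
\end{enumerate}
\end{corollary}

\begin{pf}
Apply Theorem~\ref{linear} to the finite prefixes of an infinite ground derivation. Only finitely many steps lie outside spins. By Lemma~\ref{spins}(b) there are finitely many spins, so the last one is infinite. Its cycle is a loop.

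Lift such a derivation to the moded tree. After one round of the loop, argument $i$ begins with the loop's input word $U_i$. Each further round only inserts the produced word after $U_i$. This gives (i) and (ii).

Conversely, (i) and (ii) imply that the cycle is repeatable and shortens neither stack, so it is a loop. Replacing the variables left at $G_3$ by $0$ gives a ground query that reaches this loop and repeats it forever.
\end{pf}

The last paragraph of the proof does not use typicality. Conditions (i) and (ii) prove non-termination for every two-stack program.

\section{Testing Termination of Random Programs}\label{test}

\subsection{Random Programs Are Typical}

Return to Definition~\ref{random}. Let $g=\sum_s\lambda_s\sigma^{a_1+a_2}$, so that the values $\pi(C)$ of the clauses from one given predicate to another sum to $g/n$. Choose a positive rational
\[\gamma\leq\frac1{4\log(8g+8)}.\]
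If $\lambda<1$, choose a rational $h>0$ with $2^h\lambda\leq1$. Otherwise put $h=1$. We write {\em w.h.p.}\ for ``with probability tending to one as $n\to\infty$''.

\begin{lemma}\label{whp}
There is a constant $c_2$ such that w.h.p.\ $P_n$ satisfies (T1) and has at most $n^{c_2}$ walks of length at most $L$. If $\lambda<1$, then w.h.p.\ it also satisfies (T2).
\end{lemma}

\begin{pf}
Let $y<x\leq BL$. By (\ref{prod}), the expected number of subgraphs with $x$ clauses and $y$ predicates is at most
\[\frac{n^y}{y!}\cdot\frac{(gy^2/n)^x}{x!}\leq(y/n)^{x-y}(8g)^x .\]
If $x<(x-y)\gamma\nu$, then $(8g)^x\leq n^{(x-y)/2}$. The expectation is then at most $BL/\sqrt n$ for large $n$. There are $O(\nu^2)$ pairs $(x,y)$, so (T1) holds w.h.p.

Under (T1), a walk of length at most $L$ has $x-y=O(1)$. All its predicates except possibly the last have an outgoing clause in the walk. So each predicate has at most $D$ distinct outgoing clauses in the walk, for a constant $D$.

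Build a walk with this property step by step. Each step either reuses one of at most $D$ clauses, or uses a new clause. The values $\pi$ of the possible new clauses sum to at most $g$. The expected number of such walks of length $\ell$ is therefore at most $n(g+D)^\ell$. Since $L=O(\log n)$, Markov's inequality gives $c_2$.

For (T2), let the {\em type} of a sample record the number and lengths of its subwalks, which of their end predicates coincide, and the positions of its matches. There are $2^{O(R\log\nu)}$ types. Fix a type and the shapes $s_1,\ldots,s_E$ of its clauses. These determine $\chi$, $\phi$ and the total number $k$ of write slots.

The predicates can be chosen in at most $n^{E+\chi}$ ways. The function symbols can be chosen in at most $\sigma^{k+\phi}$ ways: we choose one symbol for each class, and one for each write slot popped within its own subwalk. The clauses of a sample are distinct, so each choice is present with probability at most $n^{-E}\sigma^{-k}\prod_i\lambda_{s_i}$. The expected number of samples with these data is thus at most
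\[n^\chi\sigma^\phi\prod_i\lambda_{s_i}.\]
If the data violate (T2), then $n^\chi\sigma^\phi<2^{hE-\sqrt\nu}$. Summing over the shapes gives at most $(2^h\lambda)^E2^{-\sqrt\nu}\leq2^{-\sqrt\nu}$. Since $R\log\nu=o(\sqrt\nu)$, the sum over all types tends to zero.
\end{pf}

\begin{lemma}\label{poisson}
Let $\Lambda_k$ be the sum of the first $k$ terms of $\Lambda$. For fixed $k$, the number of loops of length at most $k$ in $P_n$ converges in distribution to a Poisson variable with mean $\Lambda_k$. The expected number of longer loops is at most $\Lambda-\Lambda_k$.
\end{lemma}

\begin{pf}
Fix a sequence of $\ell$ distinct predicates and shapes $s_1,\ldots,s_\ell$. They can form a loop only if $\sum_i\Delta(s_i)\geq(0,0)$. In that case, every choice of the written symbols extends to exactly one loop. Indeed, consistency determines the read slots that pop a write slot of the same round. The requirement that each $U_i$ be a prefix of $V_i$ determines the others.

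The probabilities of these loops therefore sum to $n^{-\ell}\prod_i\lambda_{s_i}$. Each cycle is counted once for each of its $\ell$ rotations. So the expected number of loops of length $\ell$ is the $\ell$-th term of $\Lambda$, multiplied by $n(n-1)\cdots(n-\ell+1)/n^\ell$. This proves the second claim.

For the first claim, fix $j$ and count ordered $j$-tuples of distinct loops of length at most $k$. By the equality case of (\ref{prod}), tuples that share no predicate contribute $\Lambda_k^j+o(1)$ to the expectation. Every other tuple has more clauses than predicates, so those tuples contribute $O(1/n)$. All factorial moments thus converge to those of the stated Poisson distribution, which implies convergence in distribution.
\end{pf}

\subsection{The Algorithm}

The algorithm uses the constants fixed above for the given distribution.

\begin{algorithm}\label{alg}
{\em Testing termination, for all ground queries, of a two-stack program $P$ with $n$ predicates and shapes in $S$.
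\begin{enumerate}
\item List the walks of length at most $L$. If more than $n^{c_2}$ are found, return {\em unknown}.
\item If one of them is a round of a loop, return {\em non-terminating}.
\item If $n\geq n_0$ and $P$ satisfies (T1) and (T2), return {\em terminating}.
\item Return {\em unknown}.
\end{enumerate}}
\end{algorithm}

\begin{theorem}\label{main}
Algorithm~\ref{alg} runs in polynomial time and never returns a wrong answer. If $\lambda<1$ or $\Lambda=\infty$, then w.h.p.\ it decides termination of $P_n$, and
\[\lim_{n\to\infty}\Pr[P_n\text{ terminates}]=\exp(-\Lambda).\]
If $\lambda<1$, then w.h.p.\ the conclusions of Theorem~\ref{linear} and Corollary~\ref{cor} hold for $P_n$.
\end{theorem}

\begin{pf}
After step 1 there are polynomially many windows. Each has $2^{O(R\log\nu)}=n^{o(1)}$ samples. Since $h$ is rational, (T2) can be checked by comparing integer powers. So the running time is polynomial. The answer in step 2 is correct because a loop can be repeated forever. The answer in step 3 is correct by Corollary~\ref{cor}.

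Suppose $\lambda<1$. By Lemma~\ref{whp}, w.h.p.\ the program is typical and the algorithm answers. In that event the program terminates exactly when it has no loop. Apply Lemma~\ref{poisson} and let $k\to\infty$ to obtain the limit.

Suppose $\Lambda=\infty$. For each fixed $k$, the probability of having no loop of length at most $k$ tends to $\exp(-\Lambda_k)$. These numbers tend to zero, and $L\to\infty$. So w.h.p.\ step 2 finds a loop.
\end{pf}

\begin{corollary}
Algorithm~\ref{alg} decides termination for all ground queries w.h.p.\ in the uniform model for every fixed $c>0$, and in the deterministic model for every fixed $0<\lambda\leq1$. In both models, the limiting probability of termination lies strictly between $0$ and $1$ if $\lambda<1$, and equals $0$ if $\lambda\geq1$.
\end{corollary}

\begin{pf}
Both models have a shape with $\Delta=(0,0)$. So $0<\Lambda<\infty$ when $\lambda<1$.

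Now draw shapes independently with probabilities $\lambda_s/\lambda$. Each coordinate of $\Delta$ has mean $\sigma/(2\sigma+1)-1/3$ in the uniform model and $(\sigma^2-1)/(\sigma^2+\sigma+1)$ in the deterministic model. Both numbers are positive. By the law of large numbers, the $\ell$-th term of $\Lambda$ is $(1-o(1))\lambda^\ell/\ell$. Hence $\Lambda=\infty$ when $\lambda\geq1$.
\end{pf}

The terminating programs covered by this result can be heavily recursive.

\begin{example}\label{giant}
{\em Take the uniform model with $\sigma\geq5$ and
\[\frac1{(\sigma+1)^2}<c<\frac1{6\sigma+3}.\]
Then $\lambda<1$. From one predicate to another there are $(\sigma+1)^2$ possible clauses of the form $p(uX,Y)\leftarrow q(X,vY)$. Those present form a random digraph whose mean degree tends to $c(\sigma+1)^2>1$. Such a digraph w.h.p.\ has a strongly connected component with $\Theta(n)$ vertices \cite{Karp90}.

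These clauses only pop the first stack and push on the second. So every finite walk in this component is a derivation of some ground query. By symmetry, there is also a component of linear size that moves data in the opposite direction. Nevertheless, with positive limiting probability the program terminates for every ground query, and Algorithm~\ref{alg} proves it.}
\end{example}

\section{Related Work}\label{rel}

Loop checking was analysed by Bol, Apt and Klop \cite{BAK91}. Moded trees, loop goals and the repetition number are taken from \cite{SD05,SDV09}, where the predictions are heuristic. Sound loop criteria were developed by Payet and Mesnard \cite{PM06} and, for moded queries, by Voets and De Schreye \cite{VD09}. The soundness of the criterion in Corollary~\ref{cor} is an elementary result of that kind. Our contribution is its completeness for typical programs, together with a finite test that certifies this completeness.

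Decision procedures are known for restricted classes. For one binary clause, termination is decidable for a linear goal \cite{Dev90}, but undecidable for an arbitrary goal \cite{DLR93}. We instead keep a class for which the problem is $\Pi^0_2$-complete, and leave a vanishing fraction of its programs undecided.

The closest probabilistic result is due to Hamkins and Miasnikov \cite{HM06}. They decide halting on a fixed input for almost all Turing machines with a one-way infinite tape. The reason is that the head almost always falls off the tape before a state repeats. Our problem quantifies over all inputs, and derivations may revisit states arbitrarily often. Our theorem does not settle their question about two-way infinite tapes. For a different model of computation, David et al.\ \cite{DGK13} prove that almost all $\lambda$-terms are strongly normalizing under their size measure.

Step 5 of the proof of Theorem~\ref{linear} adapts an idea from Gromov's theory of random groups \cite{Gro93}, as presented by Ollivier \cite{Oll05}. There one orders the relators of a diagram by multiplicity, charges each coincidence to the later relator, and sums first-moment inequalities. The additional difficulty here is that spins can generate unboundedly much periodic data. Lemma~\ref{feed} controls this.

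\section{Conclusion and Future Work}\label{con}

For random two-stack programs with fixed $\lambda<1$, loops are w.h.p.\ the only cause of non-termination of ground queries, and this can be certified in polynomial time. In the uniform model, termination for all ground queries can consequently be decided w.h.p.\ at every constant density.

Several questions remain open. For a single moded query $p({\cal I}_1,{\cal I}_2)$, Corollary~\ref{cor} detects non-termination in every typical program. It gives no termination proof when the program has a loop that this query cannot reach. Our results also leave out distributions with $\lambda\geq1$ and $\Lambda<\infty$. Finally, the proof depends on the planarity provided by two stacks. It does not cover three arguments, copied variables, several body literals or negation.

\end{document}
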